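\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\lin}{\lambda_{\rm in}}
\newcommand{\lout}{\lambda_{\rm out}}

\title{The optimal H\"older exponent for isotropic variable-rate diffusions\\ and the collapse of slow regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I consider the equation $\partial_tu=\frac12D(x,t)\Delta u$ in dimension $n$, where the scalar rate $D$ is measurable and lies between positive constants $r_1<r_2$. For solutions with locally square-integrable second derivatives, I determine the best exponent in the Krylov--Safonov theorem for every $n$, $r_1$, $r_2$. It equals $2-\eta$, where $\eta$ is the exponent gained by optimally steering the diffusion to an infinitesimal target at a set time. The estimate holds at the endpoint, in the Zygmund sense if the exponent is one. The same number is the optimal exponent for the time derivative of solutions to the Bellman equation $2\partial_tu=\max(r_1\Delta u,r_2\Delta u)$. For each fixed ratio $r_2/r_1>1$ it is exponentially small in $n$. For the Bellman equation I also show that the worst regularity occurs only at isolated points where a region of slow diffusion shrinks to a round point. These singularities are stable, and they appear for an open dense set of initial data in $C_0(\R^n)$.
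\end{abstract}

\section{Introduction}

Fix an integer $n\geq1$ and rates $0<r_1<r_2$, and put $V:=\sqrt{r_2/r_1}$. Let $D(x,t)$ be a measurable function with values in $[r_1,r_2]$. Up to a reversal of time, the backward Kolmogorov equation for $dX_t=\sqrt{D}\,d\mathbf B_t$ in $\R^n$ is
\begin{align}\label{Lin}
\partial_tu=\tfrac12D(x,t)\Delta u .
\end{align}
If instead the rate is chosen adaptively to maximize the expectation of a target function $g$, then the value $G(x,t):=\sup\mathbb E_x[g(X_t)]$ solves the Bellman equation
\begin{align}\label{Bell}
\partial_tu=\tfrac12F_*(\Delta u),\hspace{1.5cm}F_*(p):=\max(r_1p,r_2p),
\end{align}
which is also Barenblatt's equation of elasto-plastic filtration. The optimal strategy uses the slow rate where $\partial_tG<0$ and the fast rate where $\partial_tG>0$.

Solutions of~(\ref{Lin}) are H\"older continuous by the theory of Krylov and Safonov~\cite{KS}. Solutions of~(\ref{Bell}) have H\"older continuous second derivatives by that of Evans and Krylov~\cite{Evans,Krylov82,Wang}. Neither theory identifies its exponent. This article finds both exponents and describes the singularities that limit them.

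The answer comes from the problem studied by Clark~\cite{Clark} for Bessel processes of dimension below two. A walker who varies his rate can raise the probability of $|X_T|\leq\epsilon$ from order $\epsilon^n$ to order $\epsilon^{n-\eta}$. The connection is that $\Delta u$ obeys the \emph{forward} Kolmogorov equation whenever $u$ obeys~(\ref{Lin}). Hence $|\Delta u|$ cannot concentrate faster than the law of an optimally steered walker, and $u$ should retain $2-\eta$ derivatives.

To define the exponent, let $\lin(\rho)$ and $\lout(\rho)$ be the lowest Dirichlet eigenvalues of $-\Delta+x\cdot\nabla$, with weight $e^{-|x|^2/2}$, on $\{|x|<\rho\}$ and $\{|x|>\rho\}$ respectively. There are unique numbers $\kappa=\kappa(n,V)$ and $\alpha=\alpha(n,V)$ such that
\begin{align}\label{Alpha}
\lin(\kappa)=\lout\Big(\frac{\kappa}{V}\Big)=\alpha,\hspace{1cm}\text{and}\hspace{1cm}\max(0,2-n)<\alpha<2 .
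\end{align}
The exponent above is $\eta=2-\alpha$. Put $\cc:=\kappa\sqrt{r_1}$. Let $D_*$ equal $r_1$ on the solid paraboloid $P:=\{|x|^2\leq-\cc^2t\}$ and $r_2$ elsewhere. For this rate, Sect.~2 gives a solution $W$ of~(\ref{Lin}) on $\R^{n+1}$ which is negative inside $P$, is positive outside $P$, and satisfies
\begin{align}\label{Homog}
W(rx,r^2t)=r^{\alpha}W(x,t),\hspace{1.5cm}W(x,0)=|x|^{\alpha}.
\end{align}

Throughout, a \emph{solution} is a function with $u$, $\nabla u$, $\nabla^2u$, $\partial_tu$ locally in $L^2$ that satisfies the equation almost everywhere. I write
$$Q_\rho^-:=B_\rho\times(-\rho^2,0],\hspace{1cm}Q_\rho:=B_\rho\times(-\rho^2,\rho^2),\hspace{1cm}d(x,t):=|x|+|t|^{1/2},$$
and $Q^-_\rho(p)$, $Q_\rho(p)$ for the translates by $p\in\R^{n+1}$. \emph{Affine} and \emph{harmonic} functions depend on $x$ alone. Set
$$\omega(u;Q):=\inf_{\ell\text{ affine}}\sup_Q|u-\ell|,\hspace{1cm}\|u\|_{\Lambda^\alpha}:=\sup_{Q^-_{1/2}}|u|+\sup_{p\in Q^-_{1/2}}\ \sup_{\rho\leq1/8}\rho^{-\alpha}\omega\big(u;Q_\rho^-(p)\big).$$
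This is Campanato's description of the parabolic H\"older classes. It expresses $C^{\alpha}$ regularity for $\alpha<1$, Zygmund regularity for $\alpha=1$, and $C^{1,\alpha-1}$ regularity for $\alpha>1$.

\begin{theorem}\label{ThmLin}
Let $\alpha=\alpha(n,V)$. Every solution of~(\ref{Lin}) in $Q_1^-$ has a continuous version, and
\begin{align}\label{Est}
\|u\|_{\Lambda^\alpha}\leq C(n,r_1,r_2)\,\|u\|_{L^2(Q_1^-)} .
\end{align}
The solution $W$ shows that $\alpha$ cannot be increased. Moreover, $W$ is the only possible singularity of this order: for every $p\in Q_1^-$ there is a $c\in\R$ such that
\begin{align}\label{Expand}
\omega\big(u-cW(\cdot-p);Q_\rho^-(p)\big)=o(\rho^\alpha)\quad\text{as }\rho\searrow0 .
\end{align}
\end{theorem}

\begin{theorem}\label{ThmNonlin}
Let $F:\R\to\R$ be Lipschitz with $F(0)=0$ and $r_1\leq F'\leq r_2$ a.e. Every solution of $\partial_tu=\frac12F(\Delta u)$ in $Q_1^-$ satisfies
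$$\|\partial_tu\|_{\Lambda^\alpha}\leq C(n,r_1,r_2)\,\|u\|_{L^2(Q_1^-)}.$$
If $\alpha<1$, then $\nabla^2u$ is also locally $\alpha$-H\"older in the parabolic metric. For $F=F_*$ the exponent cannot be increased in either statement.
\end{theorem}

Call $p$ a \emph{collapse point} of a solution of~(\ref{Bell}) if for some $\lambda>0$
$$\partial_tu(p+q)=\lambda W(q)+o\big(d(q)^\alpha\big)\quad\text{as }q\to0\text{ in }\R^{n+1}.$$
Near a collapse point $p=(y,\tau)$, the slow region at time $t<\tau$ is asymptotic to the ball of radius $\cc\sqrt{\tau-t}$ about $y$, and it disappears at time $\tau$.

\begin{theorem}\label{ThmBell}
There is a $\delta=\delta(n,V)>0$ such that the following hold for each solution $u$ of~(\ref{Bell}) in an open set.
\begin{enumerate}
\item If $p$ is not a collapse point, then $\omega(\partial_tu;Q_\rho(p))=O(\rho^{\alpha+\delta})$ as $\rho\searrow0$.
\item Each collapse point has a neighborhood that contains no other.
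\item If $U$ is a neighborhood of a collapse point, then every solution that is close enough to $u$ in $L^\infty(U)$ has a collapse point in $U$.
\end{enumerate}
Furthermore, the targets $g$ whose value function has a collapse point in $\R^n\times(0,\infty)$ form an open dense subset of $C_0(\R^n)$ for the uniform norm.
\end{theorem}

\begin{remark}\label{RemAsym}
The exponent has the following properties, which are proved in Sect.~2.
\begin{enumerate}
\item $\alpha(n,V)$ is continuous and strictly decreasing in $V$, and it tends to $2$ as $V\searrow1$.
\item As $V\nearrow\infty$,
$$\alpha(2,V)\asymp\frac1{\log V}\hspace{1cm}\text{and}\hspace{1cm}\alpha(n,V)\asymp\Big(\frac{\sqrt{\log V}}{V}\Big)^{n-2}\quad\text{for }n\geq3 .$$
\item For fixed $V>1$, as $n\nearrow\infty$,
$$\alpha(n,V)=\exp\Big(-\frac n2\big(s-1-\log s\big)+o(n)\Big),\hspace{1cm}s:=\frac{V^2\log V^2}{V^2-1}>1 .$$
\end{enumerate}
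For $n\geq2$ there is thus a unique $V_n$ with $\alpha(n,V_n)=1$. All solutions of~(\ref{Lin}) are $C^1$ in space when $V<V_n$, and some are not Lipschitz when $V>V_n$. By item 3, the exponents in the general parabolic Krylov--Safonov and Evans--Krylov theorems decay at least exponentially with the dimension, however close the fixed ellipticity ratio is to one.
\end{remark}

\subsection{Further Discussion}

The self-similar solution of~(\ref{Bell}) that governs $\eta$ is due to Kamin, Peletier and V\'azquez~\cite{KPV}. General Bellman operators are treated in~\cite{AT}, and controlled martingales in discrete time in~\cite{AZ}. Clark~\cite{Clark} obtained $\eta$ by maximizing the principal eigenvalue of $x\frac{d}{dx}+R(x)\Delta$ over $R$, and I use his weighted Hilbert space in Sect.~3.

Caffarelli and Stefanelli~\cite{CS} used backward self-similar solutions of the same type as $W$ to disprove $C^{2,1}$ regularity for fully nonlinear parabolic equations, so I do not claim that example as new. Krylov~\cite{Krylov16} gave one-dimensional counterexamples to Sobolev estimates, together with bounds on fundamental solutions; for recent work see~\cite{DL,AEK}. H\"older estimates for equations of the form~(\ref{Lin}), with a non-optimal exponent, are also a tool for reaction-diffusion systems~\cite{BDD}. To my knowledge the matching estimate~(\ref{Est}), the expansion~(\ref{Expand}), and Thms.~\ref{ThmNonlin} and~\ref{ThmBell} are new. The classical precedent for a sharp exponent is the theorem of Piccinini and Spagnolo~\cite{PS} on elliptic equations in the plane.

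Several techniques are borrowed. The $L^2$ inequality in Lem.~\ref{LemEnergy} is standard in the duality method for reaction-diffusion systems~\cite{CDF}. Proposition~\ref{PropMono} is used in the way that Huisken's monotonicity formula~\cite{Huisken} is used for mean curvature flow. The passage from a Liouville theorem to a decay estimate follows Simon~\cite{Simon}. Lemma~\ref{LemFlat} is a simple form of the theorem of Kriventsov and Soria-Carro~\cite{KSC} that flat interfaces are smooth.

The assumption that $D$ is scalar is essential to the proof. For matrix coefficients the results give only an upper bound on the best exponent. I do not decide whether solutions are Lipschitz when $V=V_n$, nor whether collapse points can accumulate at a point of another kind.

The article has four more sections.
\begin{itemize}
\item Section 2 constructs $W$, and derives from it the optimal solution $\Psi$ of the target problem.
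\item Section 3 locates the bottom of the spectrum for the rate $D_*$ and deduces a Liouville theorem.
\item Section 4 tests $|\Delta u|$ against $\Psi$ to prove Thms.~\ref{ThmLin} and~\ref{ThmNonlin}. It also derives two more sharp exponents.
\item Section 5 proves Thm.~\ref{ThmBell}.
\end{itemize}

\section{The extremal solutions}

The functions $\lin$ and $\lout$ are positive and continuous. The first is strictly decreasing and the second strictly increasing. Both equal $2$ at $\sqrt n$, where the eigenfunction is $|x|^2-n$. So~(\ref{Alpha}) has a unique solution $\kappa$, which lies in $(\sqrt n,V\sqrt n)$, and $0<\alpha<2$. When $n=1$ the half-line has lowest eigenvalue $1$, with eigenfunction $x$, and so $\alpha>1$. In every dimension, then,
$$\beta:=n-2+\alpha>0 .$$

I identify radial functions with functions of $\rho=|x|$. Let $R(\rho):=r_1$ for $\rho\leq\cc$ and $R(\rho):=r_2$ for $\rho>\cc$, and put
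$$E(\rho):=\exp\Big(-\int_0^\rho\frac{v\,dv}{R(v)}\Big).$$
The eigenfunctions in~(\ref{Alpha}) are given by the Kummer functions $M$ and $U$. Rescale them and define
$$f(\rho):=\begin{cases}-A\,M\big(-\frac\alpha2,\frac n2,\frac{\rho^2}{2r_1}\big)&\rho\leq\cc,\\[1mm](2r_2)^{\alpha/2}\,U\big(-\frac\alpha2,\frac n2,\frac{\rho^2}{2r_2}\big)&\rho>\cc.\end{cases}$$
Both pieces have a simple zero at $\cc$, and I choose $A>0$ so that $f$ is $C^1$. Then $f$ is locally $C^{1,1}$, negative for $\rho<\cc$, positive for $\rho>\cc$, and
\begin{align}\label{fODE}
R\Delta f-\rho f'+\alpha f=0 .
\end{align}
At infinity $f=\rho^\alpha+O(\rho^{\alpha-2})$, and this expansion may be differentiated~\cite[Ch.~13]{DLMF}.

\begin{lemma}\label{LemPhi}
The function $\phi:=E\,(\rho f'-\alpha f)$ is $C^2$ on $\R^n$ with Lipschitz second derivatives, and
\begin{align}\label{PhiId}
\phi'=-\beta Ef',\hspace{1cm}R\Delta\phi=\alpha\beta Ef,\hspace{1cm}\rho\phi'+R\Delta\phi=-\beta\phi .
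\end{align}
Moreover, $\phi>0$ and $\Delta f>0$, while $\phi'<0<f'$ for $\rho>0$.
\end{lemma}

\begin{proof}
The function $h:=\rho f'-\alpha f$ is continuous and equals $R\Delta f$. Therefore
$$h'=\rho\Delta f-\beta f'=\frac{\rho h}{R}-\beta f',$$
which gives the first identity. Differentiating it and using~(\ref{fODE}) gives the second, and the third follows from these two. Since $f(\cc)=0$, the function $f/R$ is locally Lipschitz. This yields the stated regularity.

The function $\rho^{n-1}\phi'$ vanishes at $0$ and at infinity. Its derivative $\rho^{n-1}\Delta\phi$ is negative before $\cc$ and positive after $\cc$. Hence $\phi'<0$ and $f'>0$. Since $\phi$ tends to zero, it is positive, and so is $\Delta f=\phi/(RE)$.
\end{proof}

For $n=1$, $\phi$ is the optimal eigenfunction of~\cite{Clark}, and $\beta=n-\eta$. For $t<0$ define
$$\Psi(x,t):=(-t)^{-\beta/2}\phi\big(|x|/\sqrt{-t}\big).$$
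By~(\ref{PhiId}), $\partial_t\Psi+\frac12D_*\Delta\Psi=0$, and $\Delta\Psi$ is negative inside $P$ and positive outside. Consequently
\begin{align}\label{Super}
\partial_t\Psi+\tfrac12D\Delta\Psi=-\tfrac12|D-D_*|\,|\Delta\Psi|\hspace{1cm}\text{for every }D\in[r_1,r_2].
\end{align}
The Gaussian decay of $\phi$ and $\phi'$ shows that $\Psi$ and $\nabla\Psi$ are bounded outside each neighborhood of the origin.

Next define
$$W(x,t):=\begin{cases}(-t)^{\alpha/2}f\big(|x|/\sqrt{-t}\big)&t<0,\\ \mathbb E\big[|x+\sqrt{r_2}\,\mathbf B_t|^\alpha\big]&t\geq0,\end{cases}\hspace{1cm}H(x,t):=\frac{2|x|^{2+\alpha}}{r_2(2+\alpha)(n+\alpha)}+\int_0^tW(x,t')\,dt'.$$

\begin{lemma}\label{LemWH}
The function $H$ is a classical solution of~(\ref{Bell}) on $\R^{n+1}$. The functions $W=\partial_tH$, $\partial_iH$ and $H$ solve~(\ref{Lin}) with rate $D_*$. They are parabolically homogeneous of degrees $\alpha$, $1+\alpha$ and $2+\alpha$.
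\end{lemma}

\begin{proof}
Homogeneity is clear. By the expansion of $f$, the function $W$ is continuous and
$$|\nabla W|\leq Cd^{\alpha-1},\hspace{1cm}|\nabla^2W|+|\partial_tW|\leq Cd^{\alpha-2}.$$
These bounds are locally square-integrable because $2(2-\alpha)<n+2$. The equation for $W$ is~(\ref{fODE}) when $t<0$ and the heat equation when $t>0$.

The sign of $W$ gives $F_*^{-1}(2W)=2W/D_*$ and $\partial_tF_*^{-1}(2W)=\Delta W$. Since $\Delta H=F_*^{-1}(2W)$ at $t=0$, the same identity holds at all times. This is~(\ref{Bell}), and it is also~(\ref{Lin}) with rate $D_*$. As $W$ is locally H\"older, Schauder's estimates for the heat equation show that $H$ is classical. Finally, the chain rule gives $\Delta\partial_iH=2\partial_iW/D_*$ a.e.
\end{proof}

\begin{proof}[Proof of Remark~\ref{RemAsym}]
Item 1 follows from the monotonicity of the two eigenvalues and from $\sqrt n<\kappa<V\sqrt n$.

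Let $n\geq2$, and let $m$ be the probability density on $\R^+$ proportional to $v^{n-1}e^{-v^2/2}$. Muckenhoupt's criterion~\cite{Muck} says that $1/\lin(\rho)$ and $1/\lout(\rho)$ are, respectively, within a factor $4$ of
$$\sup_{v<\rho}\int_0^vm\int_v^\rho\frac1m\hspace{1cm}\text{and}\hspace{1cm}\sup_{v>\rho}\int_v^\infty m\int_\rho^v\frac1m .$$
The mode of $m$ is $v_0=\sqrt{n-1}$, and the mass on either side of it is bounded below uniformly in $n$. Since $(\log m)''\leq-1$, we have $\int_v^\infty m\int_{v_0}^v\frac1m\leq1$ for $v>v_0$, and the corresponding bound for $v<v_0$. Thus $1/\lin(\rho)$ for $\rho>v_0$, and $1/\lout(\rho)$ for $\rho<v_0$, are comparable to $|\int_{v_0}^\rho\frac1m|$ with absolute constants whenever that quantity exceeds one.

For fixed $n$ this gives $\lin(\rho)\asymp\rho^ne^{-\rho^2/2}$ at infinity and $1/\lout(\rho)\asymp\int_\rho^1v^{1-n}dv$ at zero. Inserting these in~(\ref{Alpha}) yields $\kappa\leq C\sqrt{\log V}$ for large $V$, with a matching lower bound when $n\geq3$. Item 2 follows from $\alpha=\lout(\kappa/V)$.

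For $\rho=\sqrt{an}$ with fixed $a\neq1$, Laplace's method evaluates the integral as $e^{nJ(a)+o(n)}$, where $J(a):=\frac12(a-1-\log a)$. The number $s$ satisfies $s/V^2<1<s$ and $J(s)=J(s/V^2)$. By monotonicity, $\alpha$ lies between $\lin(\sqrt{sn})$ and $\lout(\sqrt{sn}/V)$. This proves item 3.
\end{proof}

\section{Analysis of the generator for the extremal strategy}

I begin with some facts that hold for every rate.

\begin{lemma}\label{LemEnergy}
Let $u$ solve~(\ref{Lin}) in a cylinder $Q=B\times(t_1,t_2]$. Let $Q'\subset Q$ be a cylinder at positive distance from the bottom and the side of $Q$.
\begin{enumerate}
\item The $L^2(Q')$ norms of $\nabla u$, $\nabla^2u$ and $\partial_tu$ are at most $C\|u\|_{L^2(Q)}$, where $C=C(Q,Q',r_1,r_2)$.
\item There are smooth solutions $u_k$ in $Q'$, with smooth rates in $[r_1,r_2]$, such that $u_k\to u$ and $\Delta u_k\to\Delta u$ in $L^2(Q')$.
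\item In the sense of distributions, $z:=\Delta u$ satisfies $\partial_tz=\frac12\Delta(Dz)$ and $\partial_t|z|\leq\frac12\Delta(D|z|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $v$, $\partial_tv$, $\nabla^2v$ belong to $L^2(\R^n\times(t_1,t_2))$ and that $v(\cdot,t_1)=0$. Then $\iint\partial_tv\,\Delta v\leq0$, and therefore
\begin{align}\label{L2}
\tfrac{r_1}2\|\Delta v\|_2\leq\big\|\partial_tv-\tfrac12D\Delta v\big\|_2 .
\end{align}
Let $\xi$ be a cutoff that equals one near $Q'$ and vanishes near the bottom and side of $Q$. For $v=\xi^2u$, inequality~(\ref{L2}) gives $\|\xi^2\Delta u\|_2\leq C(\|u\|_2+\|\xi\nabla u\|_2)$. Integration by parts gives $\|\xi\nabla u\|_2^2\leq2\|u\|_2\|\xi^2\Delta u\|_2+C\|u\|_2^2$. Together with $\|\nabla^2v\|_2=\|\Delta v\|_2$, these prove part (1).

Extend $D$ by a constant, and extend $b:=\partial_tv-\frac12D\Delta v$ by zero. Let $D_k$ and $b_k$ be their mollifications, and solve $\partial_tu_k-\frac12D_k\Delta u_k=b_k$ on $\R^n\times(t_1,t_2]$ with zero initial data. For large $k$, $b_k$ vanishes on $Q'$. Moreover,
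$$\big(\partial_t-\tfrac12D_k\Delta\big)(u_k-v)=b_k-b+\tfrac12(D_k-D)\Delta v\longrightarrow0\quad\text{in }L^2 .$$
By~(\ref{L2}), $\Delta(u_k-v)$ tends to zero in $L^2$, and hence so does $\partial_t(u_k-v)$. This proves part (2).

The equation in part (3) is the Laplacian of~(\ref{Lin}). For $z_k:=\Delta u_k$, Kato's inequality gives
$$\partial_t|z_k|=\tfrac12\operatorname{sgn}(D_kz_k)\Delta(D_kz_k)\leq\tfrac12\Delta(D_k|z_k|),$$
and this passes to the limit.
\end{proof}

By part (1), a local $L^2$ limit of solutions whose rates converge in measure solves the equation with the limiting rate. I will use this fact without comment.

Consider the operator
$$\mathcal L:=x\cdot\nabla+R\Delta=RE\operatorname{div}\big(E^{-1}\nabla\,\cdot\,\big)\hspace{1cm}\text{on}\hspace{1cm}\mathcal H:=L^2\Big(\R^n,\frac{dx}{RE}\Big).$$
I take the self-adjoint realization of $-\mathcal L$ given by the form $\int|\nabla\psi|^2E^{-1}dx$. Nonradial functions are needed here, since Thm.~\ref{ThmBell} assumes no symmetry.

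\begin{proposition}\label{PropSpec}
The operator $-\mathcal L$ has compact resolvent. Exactly $n+2$ of its eigenvalues, counted with multiplicity, are at most $\beta+2$.
\end{proposition}

\begin{proof}
Integrating $\psi^2$ against $\operatorname{div}(xE^{-1})=(n+|x|^2/R)E^{-1}$ gives
$$\int|x|^2\psi^2E^{-1}dx\leq4r_2^2\int|\nabla\psi|^2E^{-1}dx.$$
Compactness follows from Rellich's theorem.

Decompose $\mathcal H$ by spherical harmonics of degree $l$; for $n=1$ this is the splitting into even and odd functions. Let $\mu_{l,1}<\mu_{l,2}<\cdots$ be the eigenvalues of the $l$th radial problem. By Sturm--Liouville theory, $\mu_{l,j}$ is strictly increasing in $l$, and its eigenfunction has $j-1$ zeros in $(0,\infty)$.

From~(\ref{fODE}) and~(\ref{PhiId}),
$$-\mathcal L\phi=\beta\phi,\hspace{1cm}-\mathcal L\,\partial_i\phi=(\beta+1)\partial_i\phi,\hspace{1cm}-\mathcal L(Ef)=(\beta+2)Ef .$$
These three functions are $C^{1,1}$. They and their gradients are bounded by a polynomial times $E$, so they lie in the domain of $\mathcal L$. Counting zeros gives
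$$\mu_{0,1}=\beta,\hspace{1cm}\mu_{1,1}=\beta+1,\hspace{1cm}\mu_{0,2}=\beta+2<\mu_{1,2}.$$
This accounts for $n+2$ eigenvalues. It remains to prove that $\mu_{2,1}>\beta+2$ when $n\geq2$.

Write $\partial_1\partial_2\phi=q(\rho)x_1x_2/\rho^2$, where $q=\Delta\phi-n\phi'/\rho$. On either side of $\cc$, the function $q$ solves the radial equation for $l=2$ with eigenvalue $\beta+2$. It is positive for $\rho\geq\cc$ by Lem.~\ref{LemPhi}. It is also positive for $0<\rho<\cc$, because there
$$(\rho^nq)'=\rho^n(\Delta\phi)'=\frac{\alpha\beta\rho^nE}{r_1}\Big(f'-\frac{\rho f}{r_1}\Big)>0 .$$
At $\cc$ it is continuous, but its derivative drops by
$$q'(\cc-)-q'(\cc+)=\alpha\beta E(\cc)f'(\cc)\Big(\frac1{r_1}-\frac1{r_2}\Big)>0 .$$
Let $\psi>0$ be the radial eigenfunction for $\mu_{2,1}$. Green's formula on $(0,\cc)$ and on $(\cc,\infty)$ yields
$$(\mu_{2,1}-\beta-2)\int_0^\infty\frac{\psi q\,\rho^{n-1}}{RE}\,d\rho=\frac{\cc^{n-1}\psi(\cc)}{E(\cc)}\big(q'(\cc-)-q'(\cc+)\big)>0 ,$$
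as required.
\end{proof}

Fix $\nu>0$ so small that $(\beta+2,\beta+2+2\nu]$ contains no eigenvalue of $-\mathcal L$ and $(2+\alpha,2+\alpha+2\nu]$ contains no integer. Put $\gamma:=2+\alpha+2\nu$. Let $\mathcal N$ be the span of $W,\partial_1H,\dots,\partial_nH,H$ and the harmonic polynomials of degree at most $2+\alpha$.

\begin{proposition}\label{PropLiou}
Let $v$ be a continuous solution of~(\ref{Lin}) with rate $D_*$, either on $\{t\leq0\}$ or on $\R^{n+1}$. If $|v|\leq C(1+d)^\gamma$, then $v$ agrees with an element of $\mathcal N$.
\end{proposition}

\begin{proof}
Put $z:=\Delta v$. By Lem.~\ref{LemEnergy} and scaling, the root mean square of $z$ over $Q_L^-$ is $O(L^{\gamma-2})$ for $L\geq1$. Given an eigenfunction $-\mathcal L\psi=\mu\psi$, the function $\widehat\psi(x,t):=(-t)^{-\mu/2}\psi(x/\sqrt{-t})$ solves $\partial_t\widehat\psi+\frac12D_*\Delta\widehat\psi=0$ for $t<0$. It may be used as a test function in the equation for $z$. Indeed, its second derivatives are locally in $L^2$, and the errors from a spatial cutoff vanish because $\psi,\nabla\psi\in\mathcal H$. Thus
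$$a_\psi:=\int z(x,t)\widehat\psi(x,t)\,dx$$
takes the same value for a.e.\ $t<0$. Averaging over $-2L^2<t<-L^2$ gives
$$|a_\psi|\leq C_\psi L^{\gamma-2+n-\mu}=C_\psi L^{\beta+2+2\nu-\mu}.$$
Letting $L\to\infty$ shows that $a_\psi=0$ whenever $\mu>\beta+2$.

For a.e.\ $t<0$ the function $x\mapsto R(|x|)E(|x|)z(\sqrt{-t}\,x,t)$ lies in $\mathcal H$, and its inner product with $\psi$ is $(-t)^{(\mu-n)/2}a_\psi$. By Prop.~\ref{PropSpec}, the possible functions $z$ on $\{t<0\}$ therefore form a space of dimension at most $n+2$. The Laplacians of $W,\partial_1H,\dots,\partial_nH,H$ are independent, so they span this space.

After subtracting a combination of these functions, $\Delta v=\partial_tv=0$ for $t<0$. Then $v$ is a harmonic polynomial of degree at most $\gamma$ on $\{t\leq0\}$. This conclusion extends to $t>0$ by uniqueness for the heat equation.
\end{proof}

\section{Proofs of Theorems~\ref{ThmLin} and~\ref{ThmNonlin}}

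For a solution $u$ with rate $D$, define
$$\mathcal E(u;A):=\iint_{A\cap\{t<0\}}|\Delta u|\,|D-D_*|\,|\Delta\Psi|\,dx\,dt .$$
This is the cost of departing from the extremal strategy. It is unchanged when $u$ is replaced by $r^{-\alpha}u(rx,r^2t)$, with $D$ and $A$ rescaled accordingly.

\begin{proposition}\label{PropMono}
Let $u$ solve~(\ref{Lin}) in $Q_1^-$ with $\|u\|_{L^2(Q_1^-)}\leq1$. Then $\mathcal E(u;Q^-_{1/2})\leq C$, and for a.e.\ $t\in(-\frac9{16},0)$
\begin{align}\label{Morrey}
\int_{B_\rho(y)}|\Delta u(x,t)|\,dx\leq C\rho^{\beta}\hspace{1cm}\text{for all }|y|\leq\tfrac34\text{ and }\rho\leq\tfrac18 .
\end{align}
Here $C=C(n,r_1,r_2)$.
\end{proposition}

\begin{proof}
Let $\zeta\geq0$ be smooth on $\{t\leq0\}$, equal to one on $Q^-_{7/8}$, and zero outside $Q^-_{15/16}$. For $p=(y,\tau)$ with $|y|\leq\frac34$ and $\tau\geq-\frac9{16}$, write $\Psi_p:=\Psi(\cdot-p)$. On the support of the derivatives of $\zeta$, the functions $\Psi_p$ and $\nabla\Psi_p$ are bounded uniformly in $p$.

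Test the inequality for $|z|=|\Delta u|$ in Lem.~\ref{LemEnergy} against $\zeta\Psi_p$, and use~(\ref{Super}). At each Lebesgue point $t<\min(\tau,0)$ of the $L^1$-valued map $t\mapsto\zeta|z|(\cdot,t)$, this gives
$$\int\big(\zeta\Psi_p|z|\big)(x,t)\,dx+\frac12\int_{-1}^t\!\int\zeta|z|\,|D-D_*(\cdot-p)|\,|\Delta\Psi_p|\leq C\iint_{Q^-_{15/16}}|z|\leq C .$$
The choice $p=0$ bounds $\mathcal E$. The choice $\tau=t+\rho^2$ gives~(\ref{Morrey}), since then $\Psi_p(\cdot,t)\geq\phi(1)\rho^{-\beta}$ on $B_\rho(y)$.
\end{proof}

\begin{proof}[Proof of the estimate~(\ref{Est})]
Normalize $u$ as in Prop.~\ref{PropMono}. Let $\chi\in C_c^\infty(B_1)$ be radial with integral one, and put $\widetilde\chi(x):=\int_{|x|}^\infty v\chi(v)\,dv$. Then $\widetilde\chi\in C_c^\infty(B_1)$ and $\nabla\widetilde\chi=-x\chi$. With the notation $\chi_\rho:=\rho^{-n}\chi(\cdot/\rho)$, it follows that $\partial_\rho\chi_\rho=\rho\Delta(\widetilde\chi_\rho)$. The spatial mollification $u^\rho:=u*\chi_\rho$ therefore satisfies
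$$\partial_\rho u^\rho=\rho\,\widetilde\chi_\rho*\Delta u\hspace{1cm}\text{and}\hspace{1cm}\partial_tu^\rho=\tfrac12\chi_\rho*(D\Delta u).$$
By~(\ref{Morrey}), for $\rho\leq\frac18$ and $j\leq2$ we have on $Q^-_{3/4}$
$$|\nabla^j\partial_\rho u^\rho|\leq C\rho^{\alpha-1-j}\hspace{1cm}\text{and}\hspace{1cm}|\nabla^j\partial_tu^\rho|\leq C\rho^{\alpha-2-j}.$$
At $\rho=\frac18$, the functions $\nabla^ju^\rho(x,\cdot)$ are bounded in $L^2$ and uniformly Lipschitz, so they are bounded. Integrating in $\rho$ and using $0<\alpha<2$ gives
$$|u-u^\rho|\leq C\rho^\alpha\hspace{1cm}\text{and}\hspace{1cm}|\nabla^2u^\rho|+|\partial_tu^\rho|\leq C\rho^{\alpha-2}.$$
Thus $u$ has a bounded continuous version. For $p\in Q^-_{1/2}$, this version differs on $Q^-_\rho(p)$ by at most $C\rho^\alpha$ from the spatial first-order Taylor polynomial of $u^\rho$ at $p$.
\end{proof}

By scaling and covering, locally bounded families of solutions are now precompact for locally uniform convergence. The next lemma identifies the limits when $\mathcal E$ is small.

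\begin{lemma}\label{LemBlow}
Let $u_k$ solve~(\ref{Lin}) with rate $D_k$ in $Q^-_{L_k}$, where $L_k\to\infty$. Suppose that $\omega(u_k;Q_L^-)\leq CL^\alpha$ for $1\leq L\leq L_k$, and that $\mathcal E(u_k;A)\to0$ for each compact $A\subset\{t<0\}$. Then there are $c\in\R$ and affine functions $\ell_k$ such that, along a subsequence, $u_k-\ell_k\to cW$ locally uniformly on $\{t\leq0\}$. The Laplacians converge weakly in $L^2_{\rm loc}$.
\end{lemma}

\begin{proof}
Let $\ell_k$ be a best affine approximation of $u_k$ on $Q_1^-$. Comparing best approximations at consecutive dyadic scales gives $|u_k-\ell_k|\leq CL^2$ on $Q_L^-$. A subsequence converges locally uniformly to some $v$, and the derivatives converge weakly by Lem.~\ref{LemEnergy}.

The functions $\Delta u_k$ are bounded in $L^2(A)$, and $\Delta\Psi\neq0$ a.e. Hence the hypothesis on $\mathcal E$ implies that $(D_k-D_*)\Delta u_k\to0$ in $L^1(A)$. So $v$ solves~(\ref{Lin}) with rate $D_*$, and $v\in\mathcal N$ by Prop.~\ref{PropLiou}. Modulo affine functions, $\mathcal N$ has a homogeneous basis in which every element other than $W$ has degree larger than $\alpha$. Since $\omega(v;Q_L^-)\leq CL^\alpha$ for all $L\geq1$, the function $v-cW$ is affine for some $c$. Add it to $\ell_k$.
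\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{ThmLin}]
By~(\ref{Homog}), $\omega(W;Q^-_\rho)$ is a positive multiple of $\rho^\alpha$, so the exponent is optimal.

To prove~(\ref{Expand}), I may assume that $p=0$ and $\|u\|_{L^2(Q_1^-)}\leq1$. Since $\mathcal E(u;Q^-_{1/2})$ is finite, Lem.~\ref{LemBlow} applies to $u_r:=r^{-\alpha}u(rx,r^2t)$ along any sequence $r\to0$. It remains to show that $c$ does not depend on the sequence.

Let $I(t):=\int\zeta\Psi\Delta u\,dx$. By the equation for $\Delta u$ and~(\ref{Super}),
$$|I'(t)|\leq\frac12\int\zeta|\Delta u|\,|D-D_*|\,|\Delta\Psi|\,dx+C\int_{\operatorname{supp}\zeta(\cdot,t)}|\Delta u|\,dx .$$
The right side is integrable up to $t=0$, so $I$ has a limit $I(0-)$. On the other hand, along a convergent subsequence,
$$\int_{-2}^{-1}I(r^2t)\,dt=\int_{-2}^{-1}\!\int\zeta(rx,r^2t)\,\Psi\,\Delta u_r\longrightarrow c\int_{-2}^{-1}\!\int\Psi\,\Delta W .$$
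Here the spatial tails are controlled by~(\ref{Morrey}) and the Gaussian decay of $\Psi$. The last integral is positive by Lem.~\ref{LemPhi}. Thus $I(0-)$ determines $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmNonlin}]
The difference of two solutions solves~(\ref{Lin}), with a difference quotient of $F$ as its rate. This applies to $u-0$, so $\partial_tu$ is locally bounded in $L^2$ by Lem.~\ref{LemEnergy}. It also applies to $h^{-1}(u(x,t)-u(x,t-h))$. Use~(\ref{Est}) and Lem.~\ref{LemEnergy} on smaller cylinders and let $h\searrow0$. This proves the estimate for $w:=\partial_tu$, and shows that $\partial_tw$ and $\nabla^2w$ are locally in $L^2$. Moreover,
\begin{align}\label{wEq}
\partial_tF^{-1}(2w)=\Delta w,
\end{align}
so $w$ itself solves an equation of the form~(\ref{Lin}).

If $\alpha<1$, then $\partial_tu-\Delta u=w-F^{-1}(2w)$ is $\alpha$-H\"older, and so is $\nabla^2u$ by Schauder's estimates. The solution $H$ proves optimality.
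\end{proof}

The theorem also gives the best exponents in two other classical estimates: the De Giorgi--Nash estimate on the line and, for scalar rates, Krylov's boundary estimate~\cite{Krylov83}.

\begin{corollary}
The following statements hold, and both exponents are optimal.
\begin{enumerate}
\item If $n=1$, then weak solutions of $\partial_tv=\frac12\partial_x(D\partial_xv)$ with $v,\partial_xv\in L^2_{\rm loc}$ are locally H\"older of parabolic order $\alpha(1,V)-1$.
\item Let $u$ solve~(\ref{Lin}) in $Q_1^-\cap\{x_n>0\}$, with $u,\nabla u,\nabla^2u,\partial_tu\in L^2$, and let $u=0$ on $\{x_n=0\}$. Then the even extension of $u/x_n$ belongs to $\Lambda^{\alpha(n+2,V)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case there is locally a function $u$ with $\partial_xu=v$ and $\partial_tu=\frac12D\partial_xv$, and Thm.~\ref{ThmLin} applies to it. The example is $v=\partial_xW$.

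In the second case, $u(x',|y|,t)/|y|$ with $y\in\R^3$ solves~(\ref{Lin}) in dimension $n+2$. Its Laplacian is the $L^2$ function $(\Delta u)/|y|$, with no singular part because of the boundary condition. The example is $x_n$ times the radial function $W$ for dimension $n+2$, evaluated at $(|x|,t)$.
\end{proof}

\section{Proof of Theorem~\ref{ThmBell}}

Equation~(\ref{Bell}) is invariant under translations, parabolic dilations, multiplication by positive constants, and addition of harmonic functions. Every element of $\mathcal N$ arises by differentiating these symmetries at $H$. This is the reason for stability: each perturbation that fails to decay relative to $H$ can be removed by a symmetry.

\begin{lemma}\label{LemDecay}
Put $e(v,\rho):=\min_{N\in\mathcal N}\sup_{Q_\rho}|v-N|$. There is a constant $C_0$ such that $e(v,\rho)\leq C_0\rho^\gamma$ for all $\rho\leq1$ and all solutions of~(\ref{Lin}) in $Q_1$ with rate $D_*$ and $|v|\leq1$.
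\end{lemma}

\begin{proof}
Otherwise there are $v_k$ and $\rho_k$ with $\rho_k^{-\gamma}e(v_k,\rho_k)\to\infty$. After increasing $\rho_k$, I may assume that this quantity is at least half the supremum of $\rho^{-\gamma}e(v_k,\rho)$ over $[\rho_k,1]$. Necessarily $\rho_k\to0$. Subtract a best approximation on $Q_{\rho_k}$, dilate, and normalize. This gives solutions $\tilde v_k$ with
$$\sup_{Q_1}|\tilde v_k|=e(\tilde v_k,1)=1\hspace{1cm}\text{and}\hspace{1cm}e(\tilde v_k,L)\leq2L^\gamma\quad\text{for }1\leq L\leq\rho_k^{-1}.$$
Elements of $\mathcal N$ obey $\sup_{Q_L}|N|\leq C(L/\rho)^{2+\alpha}\sup_{Q_\rho}|N|$ for $L\geq\rho$. Since $\gamma>2+\alpha$, summing the differences of best approximations over dyadic scales gives $|\tilde v_k|\leq CL^\gamma$ on $Q_L$. A subsequence converges to a solution $v$ on $\R^{n+1}$ with this growth and with $e(v,1)=1$. That contradicts Prop.~\ref{PropLiou}.
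\end{proof}

By~(\ref{wEq}), the time derivative $w$ of a solution of~(\ref{Bell}) solves~(\ref{Lin}) with rate $r_1$ on $\{w<0\}$ and $r_2$ on $\{w\geq0\}$. In particular, $w$ is smooth where it does not vanish. Put $\gamma_0:=1+\frac\alpha2$, so that $\max(1,\alpha)<\gamma_0<2$.

\begin{lemma}\label{LemFlat}
There is an $\epsilon_1>0$ with the following property. If $w$ is as above and $|w-\ell|\leq\epsilon_1|\nabla\ell|$ on $Q_1$ for a nonconstant affine $\ell$, then $\omega(w;Q_\rho)=O(\rho^{\gamma_0})$.
\end{lemma}

\begin{proof}
First let $v$ solve~(\ref{Lin}) in $Q_1$ with $|v|\leq1$ and with a rate that depends only on $x_1$. Its derivatives of all orders in $t,x_2,\dots,x_n$ solve the same equation. They are locally bounded by Lem.~\ref{LemEnergy} and~(\ref{Est}). The equation then bounds $\partial_1^2$ of each of them, and interpolation bounds the mixed derivatives. Hence $\omega(v;Q_\sigma)\leq C\sigma^2$. Fix $\sigma<\frac12$ with $C\sigma^2\leq\frac14\sigma^{\gamma_0}$.

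I claim that for small $\epsilon$, the conditions $|\nabla\ell|=1$ and $|w-\ell|\leq\epsilon$ on $Q_1$ imply $\omega(w;Q_\sigma)\leq\frac12\epsilon\sigma^{\gamma_0}$. Indeed, take any sequence with $\epsilon\to0$. Along a subsequence the rates converge a.e.\ to a function of a single linear coordinate. Then $(w-\ell)/\epsilon$ converges to a solution $v$ of the kind just considered, up to a rotation, and the claim follows.

A best affine approximation $\ell'$ on $Q_\sigma$ has $|\nabla\ell'-\nabla\ell|\leq2\epsilon/\sigma$. So $w(\sigma x,\sigma^2t)/(\sigma|\nabla\ell'|)$ meets the conditions of the claim with $\epsilon\sigma^{\gamma_0-1}$ in place of $\epsilon$. Iterating proves the lemma, since the product of the factors $|\nabla\ell'|$ converges.
\end{proof}

\begin{proposition}\label{PropStab}
There is an $\epsilon_0>0$ with the following property. If $u$ solves~(\ref{Bell}) and $|u-H|\leq\epsilon_0$ in $Q_1$, then $u$ has exactly one collapse point in $Q_{1/4}$. At every other $p\in Q_{1/4}$ we have $\omega(\partial_tu;Q_\rho(p))=O(\rho^{\gamma_0})$.
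\end{proposition}

\begin{proof}
(i). \emph{One step of improvement.} Fix $\theta<\frac18$ with $C_0(2\theta)^\gamma\leq\frac14\theta^{2+\alpha+\nu}$. I claim that there is a $C_1$ such that the following holds for all small $\epsilon$. If $|u-H|\leq\epsilon$ on $Q_1$, then there are a harmonic polynomial $h$ and parameters with $|y|+|\tau|+|\lambda-1|\leq C_1\epsilon$ for which the solution
$$\tilde u(x,t):=\lambda^{-1}\theta^{-2-\alpha}(u-h)(y+\theta x,\tau+\theta^2t)$$
satisfies $|\tilde u-H|\leq\theta^\nu\epsilon$ on $Q_1$.

Let $C_1$ bound $|a|+|a_0|+|a_1|$ over all elements
\begin{align}\label{NForm}
N=h+a_0W+a\cdot\nabla H+a_1H\in\mathcal N\hspace{1cm}\text{with}\hspace{1cm}\sup_{Q_{2\theta}}|N|\leq2 .
\end{align}
Suppose that the claim fails for $u_k$ with $\epsilon_k\to0$. The functions $v_k:=(u_k-H)/\epsilon_k$ solve~(\ref{Lin}), with rates that can be taken equal to $D_*$ wherever $\Delta u_k$ and $\Delta H$ have the same sign. Now $\Delta u_k\to\Delta H$ in $L^2_{\rm loc}$ by Lem.~\ref{LemEnergy}, and $\Delta H\neq0$ a.e. The rates therefore converge to $D_*$ in measure. A subsequence of $v_k$ converges locally uniformly to a solution $v$ with rate $D_*$.

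Lemma~\ref{LemDecay} provides $N$ as in~(\ref{NForm}) with $|v-N|\leq\frac14\theta^{2+\alpha+\nu}$ on $Q_{2\theta}$. Put
$$H_k(x,t):=(1+\epsilon_ka_1)H(x+\epsilon_ka,t+\epsilon_ka_0)+\epsilon_kh(x).$$
Since $H$ is $C^1$, we have $(H_k-H)/\epsilon_k\to N$ uniformly on $Q_1$. Thus $|u_k-H_k|\leq\frac12\epsilon_k\theta^{2+\alpha+\nu}$ on $Q_{2\theta}$ for large $k$. By the homogeneity of $H$, the claim holds for these $k$ with the parameters of $H_k$. This is a contradiction.

\vspace{.2cm}
\noindent(ii). \emph{The collapse point.} Iterating (i) produces solutions $u^{(j)}$ with $|u^{(j)}-H|\leq\theta^{j\nu}\epsilon_0$ on $Q_1$. There are points $p_j=(y_j,\tau_j)$ and numbers $\lambda_j$ such that
\begin{align}\label{Iter}
\partial_tu(y_j+\theta^jx,\tau_j+\theta^{2j}t)=\lambda_j\theta^{j\alpha}\partial_tu^{(j)}(x,t).
\end{align}
The bounds on the parameters show that $\lambda_j\to\lambda>0$ and $p_j\to p_\infty$, with $d(p_j-p_\infty)\leq C\theta^j(\theta^{j\nu}\epsilon_0)^{1/2}$. In particular $p_\infty\in Q_{1/4}$ if $\epsilon_0$ is small.

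Time derivatives of bounded solutions are equicontinuous on $Q_{1/2}$ by Thm.~\ref{ThmNonlin}. Hence $\sup_{Q_{1/2}}|\partial_tu^{(j)}-W|$ tends to zero as $j\to\infty$, and it is small for every $j$ when $\epsilon_0$ is small. By~(\ref{Iter}), $p_\infty$ is a collapse point.

\vspace{.2cm}
\noindent(iii). \emph{The other points.} For $p\in Q_{1/4}\setminus\{p_\infty\}$, let $j$ be the last index with $p\in Q_{\theta^j/4}(p_j)$. If $\epsilon_0$ is small, then in the coordinates of $u^{(j)}$ the point $p$ lies in the compact set $A:=\overline{Q_{1/4}}\setminus Q_{\theta/8}$.

Near $A\cap\partial P$, the derivatives $\nabla^2W$ and $\partial_tW$ are bounded and $|\nabla W|$ is bounded below. So on cylinders of a fixed small radius about such points, $W$ meets the rescaled hypothesis of Lem.~\ref{LemFlat} with $\epsilon_1/2$. For small $\epsilon_0$, the function $\partial_tu^{(j)}$ meets it with $\epsilon_1$. On the rest of $A$, $|W|$ is bounded below, so $\partial_tu^{(j)}$ is nonzero and smooth. In both cases $\omega(\partial_tu;Q_\rho(p))=O(\rho^{\gamma_0})$. Since $\gamma_0>\alpha$, the point $p$ is not a collapse point.
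\end{proof}

Two observations will connect this proposition with the theorem.

First, let $u_k$ be solutions of~(\ref{Bell}) with $\partial_tu_k\to\lambda W$ uniformly on $Q_3$, where $\lambda>0$. Then $\Delta u_k\to\lambda\Delta H$ uniformly as well. Let $h_k$ be harmonic in $B_2$ with the boundary values of $(u_k-\lambda H)(\cdot,0)$. The elliptic maximum principle at $t=0$, followed by integration in time, gives
\begin{align}\label{Lift}
\lambda^{-1}(u_k-h_k)\longrightarrow H\quad\text{uniformly on }Q_1 .
\end{align}

Second, let $L\geq1$, and let $v$ solve~(\ref{Lin}) near $\overline{B_L}\times(0,3]$ and be continuous up to $t=0$. Comparison with the supersolution $e^{r_2t/2}\sum_i\cosh x_i$ gives
\begin{align}\label{Barrier}
\sup_{B_1\times[0,3]}|v|\leq\sup_{B_L}|v(\cdot,0)|+Ce^{-L/\sqrt n}\sup_{B_L\times[0,3]}|v| .
\end{align}
The comparison is justified by the smooth approximations of Lem.~\ref{LemEnergy}, which converge locally uniformly by~(\ref{Est}).

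\begin{proof}[Proof of Theorem~\ref{ThmBell}]\text{ }\\
\noindent Parts (2) and (3): Let the origin be a collapse point. By~(\ref{Lift}), for each sufficiently small $r$ there is a harmonic $h$ such that $\lambda^{-1}\big(r^{-2-\alpha}u(rx,r^2t)-h\big)$ is within $\epsilon_0/2$ of $H$ on $Q_1$. Proposition~\ref{PropStab} applies to this function. It still applies when $u$ is replaced by a solution that is close enough to $u$ on $Q_r$.

\vspace{.3cm}
\noindent Part (1): Suppose that no $\delta$ works. For each $k$ there is then a solution $u_k$ for which the origin is not a collapse point and $\rho^{-\alpha-1/k}\omega(w_k;Q_\rho)$ is unbounded as $\rho\searrow0$, where $w_k:=\partial_tu_k$. There are arbitrarily small radii at which this quantity is at least half its supremum over larger radii, up to a fixed radius. Dilating from such a radius and normalizing, I may assume that
$$\omega(w_k;Q_1)=1\hspace{1cm}\text{and}\hspace{1cm}\omega(w_k;Q_L)\leq2L^{\alpha+1/k}\leq2eL^\alpha\quad\text{for }1\leq L\leq e^k .$$
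Estimate~(\ref{Est}) gives $1\leq CL^{-\alpha}\omega(w_k;Q_L)$. Therefore $\omega(w_k;Q_L)\asymp L^\alpha$ on this whole range, uniformly in $k$.

Proposition~\ref{PropMono} and scaling give $\mathcal E(w_k;Q^-_{e^k/2})\leq C$. Hence one of the disjoint shells
$$Q^-_{\exp((j+1)\sqrt k)}\setminus Q^-_{\exp(j\sqrt k)},\hspace{1cm}0\leq j\leq\sqrt k-2,$$
contributes $O(k^{-1/2})$ to $\mathcal E$. Rescale once more, from the geometric mean of the two radii of that shell. The new functions $w_k$ satisfy $\omega(w_k;Q_L)\asymp L^\alpha$ for $1\leq L\leq e^{\sqrt k/2}$, and they meet the hypotheses of Lem.~\ref{LemBlow}. So there are affine $\ell_k$ such that a subsequence of $w_k-\ell_k$ converges locally uniformly on $\R^{n+1}$. The limit has polynomial growth and equals $cW$ for $t\leq0$. If $c$ were zero, then~(\ref{Barrier}) would force $\omega(w_k;Q_1)\to0$. Thus $c\neq0$.

The sequence $\ell_k$ is bounded. If it were not, a subsequence would tend uniformly to $+\infty$ or to $-\infty$ on some ball $B$. For any fixed $T$, the function $w_k$ would eventually have one sign on $B\times(-T,0)$. Then $W$ would solve a heat equation with a constant rate there. This is impossible for large $T$, since $\Delta W>0$ and $D_*$ takes both of its values on open subsets of that cylinder.

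I may therefore assume that $w_k\to w$ locally uniformly. The limit solves~(\ref{wEq}) with $F=F_*$, and $w=\ell+cW$ for $t\leq0$ with $\ell$ affine. Where $w<0$ it solves the heat equation with rate $r_1$, and where $w>0$ it solves the one with rate $r_2$. Compare this with $\partial_tW=\frac12D_*\Delta W$ and $\Delta W>0$. For $t<0$ it follows that $w\leq0$ inside $P$ and $w\geq0$ outside $P$. Thus $\ell$ vanishes on $\partial P$, so $\ell=0$ and $c>0$.

For $t\geq0$, the negative part of $w$ is subcaloric for the rate $r_1$, has polynomial growth, and vanishes initially. It therefore vanishes identically. So $w$ solves the heat equation with rate $r_2$ for $t>0$, and $w=cW$ everywhere.

By~(\ref{Lift}), Prop.~\ref{PropStab} applies to $c^{-1}(u_k-h_k)$ for large $k$. Since the origin is not a collapse point, $\omega(w_k;Q_\rho)=O(\rho^{\gamma_0})$. This contradicts the choice of $u_k$ once $\alpha+1/k<\gamma_0$. A rescaling of time shows that $\delta$ depends on the rates only through $V$.

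\vspace{.3cm}
\noindent The set of targets: For $g\in C_0(\R^n)$, the value function $G$ is a bounded continuous viscosity solution of~(\ref{Bell}) with initial value $g$~\cite{FS}. It is classical for $t>0$ by the Evans--Krylov theorem~\cite{Wang}. By its definition, the map $g\mapsto G$ is a contraction for the uniform norm. Openness now follows from part (3).

For density, it suffices to approximate a target $g$ that is constant on some ball $B_{2a}$. Let $\xi$ be a cutoff with values in $[0,1]$, supported in $B_{2a}$ and equal to one on $B_a$. Define
$$g_r(x):=g(x)+\xi(x)H(x,-2r^2).$$
Since $H(0,0)=0$, the function $g_r$ is as close to $g$ as desired if $a$ is chosen small and $r\leq a$. Let $G_r$ be its value function. The difference
$$v_r(x,t):=r^{-2-\alpha}\big(G_r(rx,r^2t)-g(0)\big)-H(x,t-2)$$
solves an equation of the form~(\ref{Lin}). It vanishes on $B_{a/r}\times\{0\}$ and is $O(r^{-2-\alpha})$ on $B_{a/r}\times[0,3]$. By~(\ref{Barrier}), $v_r\to0$ uniformly on $B_1\times[0,3]$ as $r\searrow0$. Proposition~\ref{PropStab} then shows that $G_r$ has a collapse point for all small $r$.
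\end{proof}

\end{document}
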